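\documentclass[11pt,letterpaper,reqno]{amsart}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\usepackage{thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Two-Slice Rank and Multiplicative Complexity via Gate Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brand, Kaski, and Wang (2026) extended Strassen's rank lower bound for bilinear computation to tensors of every order $d\geq 3$: the two-slice rank of a $d$-tensor is at most $(d+1)^2d(d-1)$ times its division-free multiplicative complexity. Their proof homogenizes the circuit and then decomposes the homogeneous polynomials that it computes.

We replace both of these steps by one observation. The first multiplication of a circuit has two affine factors, and discarding its quadratic term saves a multiplication while changing the output by a multiple of a product of two linear forms. The resulting proof is self-contained, works over every field, and improves the factor to $d(d-1)$.
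\end{abstract}

\maketitle

\section{Introduction}

Strassen~\cite{Strassen1973} showed that tensor rank determines, within a factor of two, how many nonscalar multiplications it takes to evaluate a bilinear map. For tensors of order four and above, rank can be far larger than the cost of evaluation. The standard example is the $4$-tensor
\[
\biggl(\sum_{i=1}^n X_iY_i\biggr)\biggl(\sum_{j=1}^n Z_jW_j\biggr)\,,
\]
which has rank $n^2$ although $2n+1$ multiplications suffice to compute it.

Brand, Kaski, and Wang~\cite{BKW26} found a rank that remains a lower bound in every order. The \emph{two-slice rank} $R_{d-2,1,1}(f)$ of a $d$-tensor $f$ is the number of summands needed to express $f$ when each summand is the product of a linear form in one mode, a linear form in a second mode, and a tensor in the other $d-2$ modes. For $d=3$ this is tensor rank. They compare it with the \emph{multiplicative complexity} $L(f)$, the least number of two-input multiplications in a division-free computation of $f$ in which linear combinations cost nothing. Throughout, $\mathbb F$ is an arbitrary field and $[d]=\{1,\ldots,d\}$.

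\begin{theorem}[Brand, Kaski, and Wang~{\cite[Theorem~2]{BKW26}}]\label{thm:bkw}
If $d\geq 3$ and $f\in(\mathbb F^m)^{\otimes d}$, then
\[
R_{d-2,1,1}(f)\leq (d+1)^2d(d-1)\cdot L(f)\,.
\]
\end{theorem}

\subsection*{Our Results}
We give a shorter proof of Theorem~\ref{thm:bkw}, which also removes the factor $(d+1)^2$.

\begin{theorem}[Main; Two-slice rank bounds multiplicative complexity]\label{thm:main}
If $d\geq 3$ and $f\in(\mathbb F^m)^{\otimes d}$, then
\[
R_{d-2,1,1}(f)\leq d(d-1)\cdot L(f)\,.
\]
\end{theorem}

The proof in~\cite{BKW26}, the only earlier one we know for general $d$, has three steps. It first invokes the homogenization of circuits~\cite[Lemma~(21.25)]{BCS1997}, which costs the factor $(d+1)^2$. It then decomposes all homogeneous polynomials computed by the new circuit, in an induction that distinguishes cases by the degrees of the factors and maintains the degrees of the cofactors. Finally, it set-multilinearizes the decomposition. We keep the last step and replace the first two by Lemma~\ref{lem:elim} below, whose proof needs no homogenization, case distinction, or tracking of degrees.

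\subsection*{Overview of Techniques}
We use the model of~\cite{BKW26}. Call a polynomial in $\mathbb F[X_1,\ldots,X_q]$ \emph{affine} if it has degree at most one, and a \emph{linear form} if in addition its constant term is zero. A \emph{multiplication sequence} of length $\ell$ is a list of polynomials $f_1=s_1t_1,\ldots,f_\ell=s_\ell t_\ell$ in which $s_j$ and $t_j$ are $\mathbb F$-linear combinations of $1,X_1,\ldots,X_q,f_1,\ldots,f_{j-1}$. It \emph{computes} every $\mathbb F$-linear combination of $1,X_1,\ldots,X_q,f_1,\ldots,f_\ell$, and $L(f)$ is the least length of a sequence that computes $f$. Thus $L(f)=0$ exactly when $f$ is affine.

\begin{restatable}[Main; Eliminating one multiplication]{lemma}{elimlemma}\label{lem:elim}
Every polynomial $f$ with $L(f)\geq 1$ can be written as
\[
f=f'+\alpha\beta g\,,
\]
where $\alpha,\beta$ are linear forms, $f',g$ are polynomials, and $L(f')<L(f)$.
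\end{restatable}

To eliminate a multiplication, we drop the quadratic term $\alpha\beta$ of the first product and leave the rest of the computation as it is. Modulo $\alpha\beta$, nothing has changed. Repeating this writes $f$ as an affine polynomial plus at most $L(f)$ terms $\alpha\beta g$, and the set-multilinear part of each such term has one summand for each ordered pair of distinct modes. The intermediate polynomials $f'$ need not be tensors, or even homogeneous. Allowing this is what makes homogenization unnecessary.

Section~\ref{sect:proof} contains the complete proof.

\subsection*{Related Work}
Two-slice rank is an instance of Naslund's partition rank framework~\cite{Naslund2020}. The idea of charging one term $\alpha\beta g$ to each product of two linear forms comes from~\cite[Lemma~5]{BKW26}, where it is carried out for homogeneous circuits, and our final step is the set-multilinearization of~\cite[Lemma~6]{BKW26}. Two-slice rank has since been discussed in both refutations of the hyperclique conjecture, by Alman et al.~\cite{ALPPW26} and by Fischer~\cite{Fischer26}. For $d=3$, the constant $6$ of Theorem~\ref{thm:main} is not new: it follows by combining Strassen's bound with the theorem of Baur and Strassen~\cite{BS1983} on partial derivatives.

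The ingredients of Lemma~\ref{lem:elim} also have precedents. Strassen~\cite{Strassen1973} used the products of the linear parts of the factors to account for the quadratic terms of a computation. Spiizer~\cite{Spiizer26} studies optimal circuits for quadratic maps with a partial homogenization that retains the terms of higher degree. Attacking a multiplication whose inputs are affine is a familiar form of gate elimination in Boolean multiplicative complexity (see, e.g., Schnorr~\cite{Schnorr1989}), where one usually restricts the variables. Here we alter the gate and record the error instead. In this respect our argument resembles that of Chatterjee, Kumar, She, and Volk~\cite{CKSV2022}, who shrink algebraic branching programs while collecting error terms that are products of polynomials without constant terms.

\section{Gate Elimination and Two-Slice Rank}\label{sect:proof}

\subsection*{Preliminaries---tensors as polynomials and two-slice rank}
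Take indeterminates $X^{(a)}_i$ for $a\in[d]$ and $i\in[m]$, and call $a$ the \emph{mode} of $X^{(a)}_i$. For $P\subseteq[d]$, a polynomial is \emph{$P$-multilinear} if it is a linear combination of monomials of the form $\prod_{a\in P}X^{(a)}_{i_a}$. The $d$-tensors in $(\mathbb F^m)^{\otimes d}$ are identified with the $[d]$-multilinear polynomials. For an arbitrary polynomial $g$, let $g|_P$ be the sum of its $P$-multilinear terms. The map $g\mapsto g|_P$ is linear.

A \emph{two-slice} is a product $uvw$ such that, for some distinct $a,b\in[d]$, the factors $u$, $v$, and $w$ are $\{a\}$-, $\{b\}$-, and $([d]\setminus\{a,b\})$-multilinear, respectively. The two-slice rank $R_{d-2,1,1}(f)$ is the least number of two-slices that sum to $f$.

\subsection*{Eliminating the First Multiplication}
We recall the main lemma and prove it.

\elimlemma*

\begin{proof}
Let $f_1,\ldots,f_\ell$ be a multiplication sequence that computes $f$, with $\ell=L(f)$. Both factors of $f_1$ are affine, so $f_1=(\sigma+\alpha)(\tau+\beta)$ for scalars $\sigma,\tau$ and linear forms $\alpha,\beta$. Replace $f_1$ by
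\[
f_1'=f_1-\alpha\beta=\sigma\tau+\sigma\beta+\tau\alpha\,,
\]
and carry out the rest of the computation with the same coefficients, obtaining $f_2',\ldots,f_\ell'$ and an output $f'$. Since $f_1'$ is affine, $f_2',\ldots,f_\ell'$ is a multiplication sequence that computes $f'$, so $L(f')<\ell$. Since $f_1'\equiv f_1\pmod{\alpha\beta}$, and linear combinations and products preserve congruences, we also have $f'\equiv f\pmod{\alpha\beta}$.
\end{proof}

\subsection*{Set-Multilinearization}
It remains to iterate the lemma and discard the terms that are not $[d]$-multilinear.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:elim} to $f$, then to $f'$, and so on, until an affine polynomial $h$ remains. This takes $k\leq L(f)$ steps and gives linear forms $\alpha_j,\beta_j$ and polynomials $g_j$ with
\begin{equation}\label{eq:decomp}
f=h+\sum_{j=1}^k\alpha_j\beta_jg_j\,.
\end{equation}
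Take the $[d]$-multilinear part of both sides. This fixes $f$ and sends $h$ to zero. A product of two indeterminates and a monomial is $[d]$-multilinear exactly when the indeterminates have distinct modes $a,b$ and the monomial is $([d]\setminus\{a,b\})$-multilinear. Hence
\[
f=\sum_{j=1}^k\ \sum_{\substack{a,b\in[d]\\ a\neq b}}\alpha_j|_{\{a\}}\cdot\beta_j|_{\{b\}}\cdot g_j|_{[d]\setminus\{a,b\}}\,,
\]
which is a sum of $d(d-1)k\leq d(d-1)L(f)$ two-slices.
\end{proof}

\begin{remark}
The decomposition~\eqref{eq:decomp} holds for every polynomial $f$. If $f$ is homogeneous of degree $d\geq 3$, then taking components of degree $d$ in~\eqref{eq:decomp} expresses $f$ as a sum of at most $L(f)$ products of two linear forms and a form of degree $d-2$. In the terminology of~\cite{BKW26}, the \emph{two-slice strength} therefore satisfies $S_{d-2,1,1}(f)\leq L(f)$. This strengthens their main lemma~\cite[Lemma~3]{BKW26}, which has the homogeneous multiplicative complexity $H(f)\geq L(f)$ on the right-hand side.
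\end{remark}

\end{document}
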